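# A Direct Stability Proof for Accelerated Network Optimization with Distributed Restarting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the stability and convergence theorem of Ochoa, Poveda, Uribe and Quijano for accelerated dual dynamics with distributed restarting. The setting is theirs: strongly convex local costs, a fixed connected undirected graph, and suitably tuned restart parameters. Uniform global asymptotic stability follows from a pigeonhole argument, Grönwall's inequality and one energy function, and it is exponential when the costs have globally Lipschitz gradients. The jump count and the synchronization time in the original statement are too small. We give counterexamples and prove the theorem with corrected values, which are optimal in order.

## I. Introduction

Consider $n\ge2$ agents that communicate over a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Agent $i$ holds a strongly convex cost $f_i:\mathbb R^d\to\mathbb R$, and together the agents seek to solve

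$$\min_{z_1,\dots,z_n\in\mathbb R^d}\ \sum_{i=1}^n f_i(z_i)\quad\text{s.t.}\quad z_1=\dots=z_n.\tag{1}$$

Accelerated methods apply to the dual of (1) in a distributed way [2]. Their continuous-time model, Nesterov's ODE [3], can fail to converge uniformly, and restarting its clock restores uniformity [4]. Ochoa, Poveda, Uribe and Quijano [1] made this restart distributed by giving each agent a timer and coupling the timers through the rule of [5]. Their main theorem [1, Thm. 3.2] asserts synchronization, uniform global asymptotic stability, and convergence rates. The construction was later carried over to games [6], [7].

The proof in [1], the only one we know, passes through three nested restrictions of the hybrid system. It uses the hybrid invariance principle twice, the reduction principle twice, and a further theorem on exponential stability. It also needs a separate argument for convergence to the feasible dual subspace, and a separate Lyapunov analysis for each of the two restart policies.

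The contribution of this paper is a proof that needs none of these. It works on the original system and rests on three observations.

1. A jump only copies one timer's phase to other timers. This gives synchronization and also bounds the error accumulated before it.
2. A change of weights in the Lyapunov function of [1] makes it dissipate both the momentum and the dual gap, whether or not the dual variable lies in the feasible subspace.
3. A second-difference inequality shows that a synchronized restart cannot increase this function. Strong convexity of the dual is not needed here, so the condition numbers drop out of the lower bound on the restart period.

The only outside results used are Grönwall's inequality and textbook facts on ODEs and convex functions.

Several ingredients have earlier sources. Viewing the timers on a circle and looking for a long gap comes from [5]. The observation that a jump merges two phases, together with a two-period synchronization bound, appears in [8, Prop. 1]. Our energy belongs to the family of Attouch, Peypouquet and Redont [9], and the functions in [1] and [4] correspond to its two endpoints. Deducing uniform convergence from uniform stability and an integral bound is a classical device; see [10]. The passage from dual to primal estimates is a variant of that in [1].

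One part of [1, Thm. 3.2] is false as printed. It claims at most $n$ jumps per period $2\Delta T$, and synchronization once $t+j\ge n+2\Delta T$. We prove these claims with $n^2$ and $n^2+4\Delta T$ instead. Every other conclusion is proved as stated, under weaker hypotheses.

Section II recalls the terminology of hybrid systems, and Section III states the algorithm and the theorem. Section IV gives the counterexamples, Section V contains the proof, and Section VI concludes.

*Notation:* The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|_\infty$, and the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$. We write $u\lesssim v$ if $u$ is at most $v$ times a constant that depends only on the problem data and the parameters, not on the solution or on time.

## II. Preliminaries

A hybrid system [11] evolves by a differential equation on its flow set and by a possibly set-valued update on its jump set. A solution $p(t,j)$ is indexed by the elapsed time $t$ and the number $j$ of jumps so far. Solutions are taken to be maximal. Any tail of a solution, after a shift of indices, is again a solution. Several jumps may occur at the same *jump time* $t$, and together they form a *cascade*. At all other times $t$ determines $j$, which gives meaning to integrals in $t$.

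A function $\beta(\sigma,u)\ge0$ is of class $\mathcal{KL}$ if it is nondecreasing in $\sigma$, nonincreasing in $u$, and tends to zero as $\sigma\to0$ and as $u\to\infty$ [11, Def. 3.38]. A compact set $\mathcal A$ is *uniformly globally asymptotically stable* (UGAS) if, for one such $\beta$, all solutions obey

$$|p(t,j)|_{\mathcal A}\le\beta\big(|p(0,0)|_{\mathcal A},\,t+j\big).$$

It is *uniformly globally exponentially stable* (UGES) if one can take $\beta(\sigma,u)=c\,\sigma\exp(-\lambda u)$ with $c,\lambda>0$.

## III. The Restarted Accelerated Dynamics

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $\bar\mu$-strongly convex, with $\bar\mu>0$. The graph is fixed, undirected and connected. □

Let $F(z):=\sum_i f_i(z_i)$ and $L:=\mathcal L\otimes I_d$, where $\mathcal L$ is the graph Laplacian. Problem (1) is the minimization of $F$ over $\ker L$. Denote its solution by $z^*$ and its value by $F^*$. Put $W:=(\ker L)^\perp=\operatorname{range}L$ and

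$$h(u):=\arg\max_z\{\langle u,z\rangle-F(z)\},\qquad \phi(x):=\max_z\{\langle Lx,z\rangle-F(z)\}.$$

We use two standard facts [12, Prop. 12.60]. The convex conjugate of $F$ has gradient $h$, which is $1/\bar\mu$-Lipschitz. If $\nabla F$ exists and is globally Lipschitz, the conjugate is also strongly convex. Hence $\phi$ is convex, and $\nabla\phi(x)=Lh(Lx)$ is Lipschitz with constant $\ell:=\lambda_{\max}(\mathcal L^2)/\bar\mu$. If $\nabla F$ is globally Lipschitz, $\phi$ is strongly convex on $W$.

Since $\phi(x)\ge|Lx|-\max_{|z|\le1}F(z)$, the sublevel sets of $\phi$ in $W$ are compact. Thus [1, Assumption 3.2] always holds, and the set $\mathcal A_\phi$ of minimizers of $\phi$ on $W$ is nonempty and compact. These are global minimizers, because $\phi$ depends only on $Lx$. Write $\psi:=\phi-\min\phi\ge0$.

**Lemma 3.1.** Under Assumption 3.1, $h(Lx^*)=z^*$ for all $x^*\in\mathcal A_\phi$. Moreover, for all $x,y\in\mathbb R^{nd}$ and $z=h(Lx)$,

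$$\psi(y)\le2\psi(x)+\ell|x-y|^2,\tag{2}$$

$$F(z)-F^*\le|Lx|\sqrt{2\psi(x)/\bar\mu}.\tag{3}$$

In particular, $\psi(y)\le\ell|y-x^*|^2$.

*Proof:* The equation $\nabla\phi(x^*)=0$ says that $h(Lx^*)\in\ker L$. On $\ker L$ the function being maximized is $-F$, so $h(Lx^*)=z^*$ and $\min\phi=-F^*$.

For (2), add the two bounds $\psi(x\pm v)\le\psi(x)\pm\langle\nabla\phi(x),v\rangle+\frac\ell2|v|^2$ with $v=y-x$, and discard $\psi(x-v)\ge0$.

For (3), the $\bar\mu$-strongly concave function $\langle Lx,\cdot\rangle-F$ has its maximum at $z$, where it exceeds its value at $z^*$ by $\psi(x)$. Hence $\frac{\bar\mu}2|z-z^*|^2\le\psi(x)$ and $F(z)-F^*\le\langle Lx,z-z^*\rangle$. Apply the Cauchy–Schwarz inequality. ■

### A. The Flow

The algorithm of [1] has parameters $\gamma,T_r,\Delta T>0$, a restart policy $q\in\{0,1\}$, and thresholds $r_i$. Put $T:=T_r+\Delta T$. The state $p=(x,y,\tau)$ lies in $\mathbb R^{nd}\times W\times[T_r,T]^n$, which is also the flow set. With $D(\tau):=\operatorname{diag}(\tau)\otimes I_d$, the flow is

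$$\dot x=2D(\tau)^{-1}(y-x),\qquad\dot y=-2\gamma LD(\tau)h(Lx),\qquad\dot\tau=\tfrac12\mathbf 1_n.\tag{4}$$

### B. The Restarting Rule

Jumps occur when $\max_i\tau_i=T$. In a jump, one node $i$ with $\tau_i=T$ *fires*. It sets

$$\tau_i^+=T_r,\qquad x_i^+=(1-q)x_i+qy_i,\tag{5}$$

and each neighbor $k$ of $i$ sets

$$\tau_k^+\in\begin{cases}\{T_r\}&\text{if }\tau_k<r_k,\\ \{T_r,T\}&\text{if }\tau_k=r_k,\\ \{T\}&\text{if }\tau_k>r_k.\end{cases}\tag{6}$$

Nothing else changes. If several timers equal $T$, any one of those nodes may fire first. This is the explicit form of the jump map that [1] defines by a graph closure.

### C. Main Result

The tuning conditions are:

- **(C.1)** If $q=1$, then $\gamma\ell T_r^2<1/4$.
- **(C.2)** If $q=1$, then $T^2\ge2T_r^2$.
- **(C.3)** $T_r<r_i<T_r+\Delta T/n$ for every $i$.

The target set is $\mathcal A:=\mathcal A_{x,y}\times\mathcal A_\tau$, where

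$$\mathcal A_{x,y}:=\{(x^*,x^*):x^*\in\mathcal A_\phi\},\qquad\mathcal A_\tau:=[T_r,T]\cdot\mathbf 1_n\ \cup\ \{T_r,T\}^n.$$

**Theorem 3.2.** Under Assumption 3.1 and (C.1)–(C.3), the system (4)–(6) has the following properties.

- **(P.1)** Every solution is defined for all $t\ge0$. A time interval of length $2\Delta T$ contains at most $n$ jump times, each with at most $n$ jumps.
- **(P.2)** Every solution reaches $\tau=T_r\mathbf 1_n$ at some $(t^*,j^*)$ with $t^*<4\Delta T$ and $j^*\le n^2$. From then on, flows of length $2\Delta T$ alternate with cascades in which every node fires exactly once. In particular, $\tau(t,j)\in\mathcal A_\tau$ whenever $t+j\ge n^2+4\Delta T$.
- **(P.3)** The set $\mathcal A$ is UGAS.

Furthermore, for each compact set $K_0$ of initial states, the primal variable $z=h(Lx)$ satisfies the following, with constants common to all solutions from $K_0$.

- **(P.4)** If $\nabla F$ is globally Lipschitz, then $\mathcal A$ is UGES, and $F(z(t,j))-F^*\le c\exp(-\lambda(t+j))$ for some $c,\lambda>0$.
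- **(P.5)** If $q=0$ and $\tau(0,0)\in\mathcal A_\tau$, then $F(z(t,j))-F^*\le c_j/\tau_i(t,j)$ for every $i$, where the numbers $c_j>0$ decrease strictly to zero.

Conditions (C.1) and (C.3) are those of [1]. In place of (C.2), that paper requires $T^2>2\kappa_F\kappa_{\mathcal L^2}T_r^2$, where $\kappa_F,\kappa_{\mathcal L^2}\ge1$ are the condition numbers of $F$ and $\mathcal L^2$. It also takes $q=1$ exactly when $\nabla F$ is globally Lipschitz, and assumes $x(0,0)\in W$ in (P.5). Its hypotheses therefore imply ours.

## IV. Examples

These examples explain the corrected constants and are not used in the proof. They involve only the timers, whose evolution does not depend on $(x,y)$. Any $\Delta T$ is admissible in [1] once $T_r$ is small. We rescale timers and thresholds from $[T_r,T]$ to $[0,1]$ and measure time in periods $2\Delta T$. Timers then have unit speed, and (C.3) says that the thresholds lie in $(0,1/n)$.

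**Example 4.1 (The printed constants fail).** On the path $1$–$2$–$3$, take all thresholds equal to $1/4$ and start at $(0.9,\,0,\,0.8)$. The first three cascades are:

| Time | Before | After | Jumps |
|---|---|---|---|
| $0.1$ | $(1,\,0.1,\,0.9)$ | $(0,\,0,\,0.9)$ | 1 |
| $0.2$ | $(0.1,\,0.1,\,1)$ | $(0.1,\,0,\,0)$ | 1 |
| $1.1$ | $(1,\,0.9,\,0.9)$ | $(0,\,0,\,0)$ | 3 |

The interval $[0.2,1.1]$ is shorter than a period and contains $4>n$ jumps. In the original units with $\Delta T=35$, we have $\tau(77,2)\notin\mathcal A_\tau$, although $77+2>n+2\Delta T=73$. The example also applies to the one-period bounds stated in [6, Lem. 1] and [8, Lem. 4].

**Example 4.2 (The order $n^2$ is needed).** Join a hub $o$ to $m\ge2$ paths $o$–$b_k$–$u_k$, so that $n=2m+1$, and let $\varepsilon=n^{-2}$. Give $b_k$ the threshold $(k-\frac12)\varepsilon$ and all other nodes the threshold $\varepsilon/2$. Start $u_k$ at $1-t_k$, where $t_k=k(k+1)\varepsilon/2$, and the other nodes at $0$.

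By induction, at time $t_k$ all timers except those of $u_k,\dots,u_m$ read $k\varepsilon$. The hub and the nodes $b_l,u_l$ with $l\le k$ then fire, while the $b_l$ with $l>k$ return to $0$ without firing. By time $t_{m-1}<1$ there have been $\sum_{k=1}^{m-1}(2k+1)=m^2-1$ jumps, and $u_m$ is still out of step.

**Example 4.3 (Two periods are needed).** Give a hub $o$ the leaves $u_1,\dots,u_m$, with $m\ge2$, and a path $o$–$b$–$v$, so that $n=m+3$. Choose thresholds $\rho_o,\rho_b$ and numbers $\eta,\eta'$ with $\frac1{2n}<\eta<\rho_o<\eta'<\rho_b<\frac1n$. Start $o$ and $b$ at $0$. Let $u_k$ first reach $1$ at time $k\eta$ for $k<m$, let $v$ do so at $m\eta$, and let $u_m$ do so at $m\eta+\eta'$.

The hub returns to $0$ without firing at times $\eta,\dots,m\eta$, and $b$ fires with $v$ at time $m\eta$. At time $m\eta+\eta'$ the hub fires but $b$ does not, which leaves only $v$ out of step. Synchronization occurs at time $1+(n-3)\eta$, which can be made arbitrarily close to $2$.

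## V. Analysis

Define the *phase* of node $i$ to be $\tau_i-t/2$ modulo $\Delta T$. Then $\tau\in\mathcal A_\tau$ exactly when all phases agree.

**Lemma 5.1.** Under Assumption 3.1 and (C.3), the set of phases never gains an element along a solution, and (P.1) and (P.2) hold.

*Proof:* Phases are constant during flows. A jump moves timers only to $T_r$ or $T$, that is, to the phase of the firing node. This proves the first claim.

The right-hand side of (4) is globally Lipschitz in $(x,y)$, uniformly in $\tau$, and $\dot y\in W$. So a solution flows until a timer reaches $T$, and then it must jump. A node that has fired stays at $T_r<r_i$ for the rest of the cascade, so a cascade has at most $n$ jumps. The jump times therefore form an infinite sequence $t_1<t_2<\cdots$. With $t_0:=0$, they satisfy $t_k-t_{k-1}\le2\Delta T$.

After the cascade at $t_k$ there are at most $n-1$ phases, since the last node to fire shares its phase with a neighbor. By the first claim, these phases include $T-t_l/2$ for every $l\ge k$. Two of the $n$ times $t_k,\dots,t_{k+n-1}$ are thus congruent modulo $2\Delta T$, so

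$$t_{k+n-1}-t_k\ge2\Delta T\qquad(k\ge1).$$

This proves (P.1).

In particular $t_n\ge2\Delta T$, so there is a first $k\le n$ with $t_k-t_{k-1}\ge2\Delta T/n$. Then $t_{k-1}<2\Delta T$, and hence $t_k<4\Delta T$. On arrival at $t_k$, each timer satisfies $\tau_i\ge T_r+\Delta T/n>r_i$. During this cascade, a node that has not yet fired is therefore sent to $T$ when a neighbor fires, and it must fire before the flow resumes. By connectedness every node fires. Thus $\tau=T_r\mathbf 1_n$ after at most $kn\le n^2$ jumps in total. From then on all timers reach $T$ together, which gives (P.2). ■

### A. Proof of Theorem 3.2

Fix a solution, let $\sigma:=|p(0,0)|_{\mathcal A}$, and let $(x^*,x^*,\tau^*)$ be a point of $\mathcal A$ nearest to $p(0,0)$. Define

$$e:=\|(x-x^*,\,y-x^*)\|_\infty,\qquad w:=|x-y|^2+\psi(x).$$

*No jump increases $e$*, because a jump can change $(x,y)$ only by replacing some $x_i$ with $y_i$.

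**Step 1: Before synchronization.** We show that

$$|\tau|_{\mathcal A_\tau}\lesssim\sigma\ \text{ at all times},\qquad e\lesssim\sigma\ \text{ for }t\le4\Delta T.\tag{7}$$

Let $s(t)\in[T_r,T)$ be congruent to $\tau_1^*+t/2$ modulo $\Delta T$. The entries of $\tau^*$ are congruent to one another, so every initial phase is within $\sigma$ of $\tau_1^*$. By Lemma 5.1, every timer stays within $\sigma$ of $s(t)$ modulo $\Delta T$. There are two cases.

- If $T_r+\sigma<s(t)<T-\sigma$, then $|\tau_i-s|\le\sigma$ for all $i$.
- Otherwise, every $\tau_i$ is within $2\sigma$ of $T_r$ or $T$.

In both cases $|\tau|_{\mathcal A_\tau}\le2\sqrt n\,\sigma$. The second case lasts at most $4\sigma$ time units per period. Hence $\delta:=\max_i|\tau_i-s|$, which never exceeds $\Delta T$, satisfies $\int_0^{4\Delta T}\delta\,dt\le12\,\Delta T\,\sigma$.

Since $h(Lx^*)=z^*$ and $Lz^*=0$,

$$LD(\tau)h(Lx)=LD(\tau)\big(h(Lx)-h(Lx^*)\big)+L\big(D(\tau)-sI\big)z^*.$$

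So $\|(\dot x,\dot y)\|_\infty\lesssim e+\delta$ during flows. As $e(0,0)\le\sigma$ and jumps do not increase $e$, we get $e(t,j)\lesssim\sigma+\int_0^te\,dt'$ for $t\le4\Delta T$. Grönwall's inequality gives (7).

**Step 2: After synchronization.** By (C.1), we can fix $a$ with $q\gamma\ell T_r^2<a<\frac14$. With $\alpha:=\max_i\tau_i$, let

$$U:=a|x-y|^2+\left(\tfrac12-a\right)|y-x^*|^2+\gamma\alpha^2\psi(x).$$

Since $0\le\psi(x)\le\ell|x-x^*|^2$, we have $e^2\lesssim U\lesssim e^2$.

During a flow with equal timers, $\dot x=2(y-x)/\alpha$ and $\dot y=-2\gamma\alpha g$, where $g:=\nabla\phi(x)$. In $\dot U$, the three terms of $U$ contribute $\gamma\alpha\langle g,y-x\rangle$ with coefficients $-4a$, $-(2-4a)$ and $2$, which cancel. What remains is

$$\dot U=-\frac{4a}\alpha|x-y|^2-(2-4a)\gamma\alpha\langle g,x-x^*\rangle+\gamma\alpha\psi(x).$$

Convexity gives $\langle g,x-x^*\rangle\ge\psi(x)$, so

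$$\dot U\le-\min\{4a/T,\ (1-4a)\gamma T_r\}\,w.\tag{8}$$

If $q=0$, no jump increases $U$, since $x$ and $y$ are unchanged and $\alpha$ cannot grow. If $q=1$, a cascade in which all nodes fire takes $(x,y,\alpha)=(x,y,T)$ to $(y,y,T_r)$. This does not increase $U$ either, because (2) and (C.2) give

$$\gamma T_r^2\psi(y)\le2\gamma T_r^2\psi(x)+\gamma\ell T_r^2|x-y|^2\le\gamma T^2\psi(x)+a|x-y|^2.$$

At $(t^*,j^*)$ we have $U\lesssim\sigma^2$ by (7). Hence $e\lesssim\sigma$ on all later flows, and also inside the cascades, since jumps do not increase $e$. Combining this with (7) and integrating (8), we obtain a constant $M$, the same for all solutions, such that

$$|p(t,j)|_{\mathcal A}\le M\sigma\ \text{ for all }(t,j),\qquad\int_{4\Delta T}^\infty w\,dt\le M\sigma^2.\tag{9}$$

**Step 3: Uniform global asymptotic stability.** For $\eta\ge0$, let $\omega(\eta)$ be the largest distance to $\mathcal A_{x,y}$ from a point of

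$$\{(x,y):y\in W,\ w\le\eta\}.$$

On this set $|x-y|^2\le\eta$, and $\psi(y)\le(2+\ell)\eta$ by (2). These sets are therefore compact, and they decrease to $\mathcal A_{x,y}$ as $\eta\downarrow0$. So $\omega$ is finite and nondecreasing, and $\omega(\eta)\to0$ as $\eta\downarrow0$.

Let $t>4\Delta T$. By the integral bound in (9), $w\le M\sigma^2/(t-4\Delta T)$ at some time in $(4\Delta T,t)$. The timers are synchronized at that time. Applying the first bound in (9) to the tail that starts there gives

$$|p(t,j)|_{\mathcal A}\le M\,\omega\!\left(\frac{M\sigma^2}{t-4\Delta T}\right).\tag{10}$$

Let $\beta_0(\sigma,t)$ be $M\sigma$ for $t\le4\Delta T$, and otherwise the smaller of $M\sigma$ and the right side of (10). By (P.1), $j\le n^2(1+t/(2\Delta T))$, so

$$t\ge\nu\,(t+j-n^2),\qquad\nu:=\big(1+n^2/(2\Delta T)\big)^{-1}.\tag{11}$$

Thus $\beta(\sigma,u):=\beta_0(\sigma,\nu(u-n^2))$ is a $\mathcal{KL}$ bound for all solutions. This proves (P.3).

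**Step 4: Rates.** Suppose that $\nabla F$ is globally Lipschitz. For $y\in W$, strong convexity and (2) give $|y-x^*|^2\lesssim\psi(y)\lesssim w$, so $\omega(\eta)\lesssim\sqrt\eta$. By (10), there is a fixed $\bar t>0$ such that every solution has $|p(t,j)|_{\mathcal A}\le\sigma/2$ for $t\ge\bar t$. Applying this to successive tails, and then using (9), yields

$$|p(t,j)|_{\mathcal A}\le M\,2^{-\lfloor t/\bar t\rfloor}\sigma.$$

By (11), $\mathcal A$ is UGES. By (9), $|Lx|$ has a common bound $B$ along all solutions from $K_0$. Now (3) and $\psi(x)\le\ell|p|_{\mathcal A}^2$ give (P.4).

Finally, drop the assumption on $\nabla F$, and let $q=0$ and $\tau(0,0)\in\mathcal A_\tau$. The bound $|Lx|\le B$ still holds. There is only one phase, so the timers are equal on every flow. The computation in Step 2 is valid for any $x^*\in\mathcal A_\phi$, so $V:=\min_{x^*\in\mathcal A_\phi}U$ is nonincreasing from $(0,0)$ onward.

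Let $V_j$ be the supremum of $V(t,j)$ over $t$ and over all such solutions from $K_0$. This sequence is nonincreasing, and it tends to zero by (P.3), since $V\lesssim|p|_{\mathcal A}^2$. As $\gamma\tau_i^2\psi(x)\le V_j$ at $(t,j)$, inequality (3) gives (P.5) with

$$c_j:=B\sqrt{2V_j/(\gamma\bar\mu)}+2^{-j}.$$

The last term only serves to make the sequence positive and strictly decreasing. ■

## VI. Conclusions

For strongly convex costs on a fixed connected undirected graph, and under (C.1)–(C.3), stability of the restarted dynamics of [1] comes down to the two estimates in (9). One argument covers both restart policies and both smooth and nonsmooth costs. The timers synchronize within two periods and $n^2$ jumps. Over all connected graphs and admissible thresholds, neither the two periods nor the quadratic order can be improved.
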